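\documentclass[10pt]{article}
\usepackage{fullpage,booktabs,amsmath,amssymb,amsthm,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Csim}{C^{\rm sim}}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{\bf The Exact Communication Cost of Distributed Mean Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In distributed mean estimation, $n$ clients hold arbitrary vectors in the unit ball of $\R^d$, and a server must recover their average with mean squared error $\eps$. The number of bits this takes has been known only up to a constant factor. We give a formula for it, accurate to a factor $1\pm O(d^{-1/4})$ for every $n$ and every $\eps\in[e^{-d^{1/4}},\frac12]$. The optimal protocol is a chained form of Spherical Compression. We then study simultaneous protocols, in which clients cannot hear each other, as $d\to\infty$. These are strictly more expensive if and only if $\eps<\frac12$. We determine their cost to within $0.45$ bit per coordinate, summed over all clients. The protocol that does so beats independent compression even on worst-case inputs, by a number of bits per coordinate that is unbounded as $n$ and $1/\eps$ grow.
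\end{abstract}

\section{Introduction}

Most algorithms for distributed and federated learning repeat one communication step: the clients compute vectors, and a server needs their average. In large models this step can take longer than the computation, so the vectors are compressed. Since gradients follow no convenient distribution, the guarantee should hold for all inputs. This is the problem of {\em distributed mean estimation (DME)} \cite{SYKM}.

For one client, the trade-off between bits and error is understood. Error $\eps$ on the unit ball requires $\frac d2\log_2\frac1\eps$ bits \cite{SSR}, and Albasyoni, Safaryan, Condat and Richt\'arik \cite{ASCR} showed that essentially this many suffice. Their {\em Spherical Compression} scans a shared sequence of random points and transmits the index of the first one that lands near the input.

An optimal compressor at each client does not give an optimal protocol for the average. If the average is short, then zero is already a good estimate. If it is long, then the vectors are correlated, and separate descriptions repeat the same information. We find the worst case between these extremes and its exact cost.

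\subsection{Related Work}

Suresh, Yu, Kumar and McMahan \cite{SYKM} proved that the minimax error with $b$ bits in total is $\Theta(\min\{1,d/b\})$, for $b$ up to a constant fraction of $nd$. Their lower bound comes from statistical estimation \cite{ZDJW}. Later schemes such as DRIVE, EDEN and QUIC-FL improved the constant in the error and the running time \cite{DRIVE,EDEN,QUIC}. Other schemes gain when the vectors are similar, through side information \cite{Davies,MST,LW}, correlated randomness \cite{SSRY,PermK}, or joint decoding \cite{Jhun,VM}. To our knowledge, the minimax cost has not been determined beyond its order for any $n\ge2$, and it was not known whether interaction lowers it.

Exact answers do exist when the inputs are Gaussian with a known covariance. This is the quadratic Gaussian CEO problem and its relatives \cite{Oohama,WTV,WCW}, which have been proposed as a model for gradients \cite{AF}. There, successive coding is optimal \cite{CB} and interaction does not reduce the total rate \cite{PRT}. Our Lemma~\ref{lem:ceo} is the known converse for that problem, in the form given by Wang, Chen and Wu \cite{WCW}. A worst-case protocol must handle all Gram matrices at once, and this changes the conclusion about interaction.

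We use three further known ideas. The first is to select a point from a shared random sequence and describe it by an index or a hash \cite{HJMR,BR,LEG,LA}. The second is to code in layers when the quality of the side information is unknown \cite{HB}. The third is to give disjoint coordinates to different clients \cite{PermK}.

\subsection{Contributions}

We treat {\em interactive protocols (IP)} and {\em simultaneous protocols (SP)}. Costs are in nats, so one bit costs $\ln2$.

$\bullet$ {\bf (IP) The exact cost.} The minimax cost is $(1\pm O(d^{-1/4}))\,dR_n(\eps)$, where
\begin{equation}\label{eq:R}
R_n(\eps)=\max_{\eps\le\theta\le1}\left\{\frac12\ln\frac\theta\eps+\frac{n-1}2\ln\left(1+\frac{1-\theta}{n-1}\Big(\frac1\eps-\frac1\theta\Big)\right)\right\}
\end{equation}
(Theorem~\ref{thm:main}). The maximizer solves a quadratic equation. It is the squared length of the hardest average.

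$\bullet$ {\bf (SP) When interaction helps.} For $\eps<\frac12$ and every $n\ge2$, simultaneous protocols need strictly more than $R_n(\eps)$ per coordinate (Theorem~\ref{thm:simlow}). For $\eps\ge\frac12$, both classes need $\frac12\ln\frac1\eps$, so averaging $n$ vectors costs as much as sending one (Theorem~\ref{thm:half}).

$\bullet$ {\bf (SP) A nearly optimal protocol.} {\em Layered Spherical Compression} is within $\log_2(e/2)<0.45$ bit per coordinate of our lower bound, in total over all clients (Theorem~\ref{thm:layer}). Its analysis rests on a matrix lemma which shows that decoding cannot stall before the average is known accurately. We do not close this last gap.

\section{Classes of Protocols}\label{sec:classes}

Throughout, $n\ge2$ and $\eps\in(0,1)$. Client $i$ holds $x_i\in\R^d$ with $\|x_i\|\le1$, and $\bar x=\frac1n\sum_ix_i$. All parties share unlimited randomness $\Omega$. Private coins can be included in $\Omega$ without changing cost or error.

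\begin{definition}[Interactive protocols]
Clients write bits on a public board. The board and $\Omega$ determine who writes next and when the protocol stops. Each bit is a function of the writer's vector, the board and $\Omega$. The server outputs a function $\hat x$ of $\Omega$ and the final board $\Pi$. The error is $\sup_x\E\|\hat x-\bar x\|^2$ and the cost is $\sup_x\E|\Pi|\ln2$. Let $C(n,d,\eps)$ be the infimum of the cost over protocols with error at most $\eps$.
\end{definition}

\begin{definition}[Simultaneous protocols]
A protocol is simultaneous if client $i$ sends one message $M_i$, which depends only on $(x_i,\Omega)$ and is prefix-free given $\Omega$. The corresponding infimum is $\Csim(n,d,\eps)\ge C(n,d,\eps)$.
\end{definition}

Our protocols always project their output onto the unit ball. This cannot increase the error, and it bounds the squared error by $4$.

\subsection{The rate function}

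For $\theta\in[0,1]$, let $K_\theta$ be the $n\times n$ matrix with unit diagonal and off-diagonal entries $\rho=\frac{n\theta-1}{n-1}$. Vectors with this Gram matrix have $\|\bar x\|^2=\theta$. Its eigenvalues are $n\theta$, once, and $\nu=1-\rho=\frac{n(1-\theta)}{n-1}$. Put
\[
r(\theta,S)=\frac12\ln\det\Big(I+\frac SnK_\theta\Big)=\frac12\ln(1+\theta S)+\frac{n-1}2\ln\Big(1+\frac{(1-\theta)S}{n-1}\Big).
\]
For $\theta\in[\eps,1]$, write
\[
S(\theta)=\frac1\eps-\frac1\theta,\qquad q(\theta)=1+\frac{\nu S(\theta)}n,\qquad f(\theta)=r(\theta,S(\theta))=\frac12\ln\frac\theta\eps+\frac{n-1}2\ln q(\theta).
\]
Thus $R_n(\eps)=\max f$. We also set $\theta_b=\max\{\eps,1/n\}$.

\begin{lemma}\label{lem:R}
The maximizer of $f$ is
\[
\theta^*=\min\left\{1,\ \frac{1+n\eps+\sqrt{(1+n\eps)^2+4n(n-2)\eps}}{2n}\right\}>\theta_b,
\]
and $\theta^*=1$ if and only if $\eps\ge\frac12$. The function $R_n(\eps)$ is nondecreasing in $n$. For $\eps\le\frac12$ and $\kappa\in[0,1)$,
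\begin{equation}\label{eq:reg}
R_n(\eps)\ge\frac n{48}\ln\Big(1+\frac1{n\eps}\Big),\qquad R_n((1+\kappa)\eps)\ge\frac{1-\kappa}{1+\kappa}R_n(\eps).
\end{equation}
\end{lemma}

\subsection{Spherical Compression around a public point}

Fix $\sigma>0$. Take a shared Poisson process of pairs (point, time) in $\R^d\times(0,\infty)$, with constant intensity such that a ball of radius $\sigma$ receives points at rate one. The {\em first hit} of $x$ is the earliest point $y$ with $\|y-x\|\le\sigma$. Then $y=x+\xi$, where $\xi$ is uniform on the ball of radius $\sigma$. The arrival time $T$ is standard exponential and independent of $\xi$.

The first hit is chosen without reference to what the receiver knows. Such knowledge only makes it cheaper to describe.

\begin{lemma}\label{lem:hit}
Suppose that a client knows $x$ and everyone knows $\mu$, where $(x,\mu)$ is independent of the process. The client can announce the first hit of $x$ by a prefix-free message of expected cost at most
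\[
A+O(\ln(2+A)),\qquad A=\frac d2\ln\Big(1+\frac{\E\|x-\mu\|^2}{\sigma^2}\Big).
\]
\end{lemma}

Applied to a random projection, this tool reveals the length of the average at a cost independent of $d$.

\begin{lemma}\label{lem:norm}
Let $k\ge1$, $\delta\in(0,\frac12]$ and $\theta=\|\bar x\|^2$. There is a simultaneous protocol of cost $O\big(\ln\frac1\delta\cdot(n+kn\ln(1+\frac1{n\eps}))\big)$ whose output $\tilde\theta$ satisfies $|\tilde\theta-\theta|=O((\theta+\eps)/\sqrt k)$ with probability at least $1-\delta$.
\end{lemma}

\section{Interactive Analysis}\label{sec:ip}

We first state the exact cost, and then describe the protocol that attains it.

\subsection{Tight bounds on minimal communication}

\begin{theorem}\label{thm:main}
There are absolute constants $c,d_0$ such that for all $d\ge d_0$, $n\ge2$ and $e^{-d^{1/4}}\le\eps\le\frac12$,
\[
\left|\frac{C(n,d,\eps)}{d\,R_n(\eps)}-1\right|\le c\,d^{-1/4}.
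\]
\end{theorem}

The range $\eps>\frac12$ is covered by Theorem~\ref{thm:half}.

\begin{remark}
For two clients and $\eps\le\frac12$, we have $\theta^*=\frac12+\eps$ and $R_2(\eps)=\frac12\ln(1+\frac1{4\eps^2})$. As $n\to\infty$, $\theta^*$ tends to $\frac12(\eps+\sqrt{\eps^2+4\eps})\approx\sqrt\eps$. The hardest inputs are therefore neither identical nor orthogonal.
\end{remark}

\subsection{New Protocol: Chained Spherical Compression}

{\bf Construction and error bound.} Estimate $\theta=\|\bar x\|^2$ by Lemma~\ref{lem:norm}, and let $\hat\theta$ be the point of $[\theta_b,1]$ nearest to $\tilde\theta$. If $\hat\theta=\eps$, output $0$. Otherwise put $\sigma^2=n/S(\hat\theta)$. Each client finds the first hit of its vector in its own independent process. The server outputs $(1-\eps/\hat\theta)$ times the average of the hits. In both cases the error, given $\hat\theta$, is at most
\begin{equation}\label{eq:err}
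\frac{\eps^2\theta}{\hat\theta^2}+\eps\Big(1-\frac\eps{\hat\theta}\Big)=\eps+\frac{\eps^2(\theta-\hat\theta)}{\hat\theta^2}.
\end{equation}

{\bf Encoding scheme.} The clients speak in a uniformly random public order. Let $y_i$ be the hit of the $i$th speaker. It is announced by Lemma~\ref{lem:hit}, with $\mu_1=0$ and, for $i\ge2$,
\[
\mu_i=c_i\sum_{j<i}y_j,\qquad c_i=\frac{\hat\rho}{1+\sigma^2+(i-2)\hat\rho},\qquad\hat\rho=\frac{n\hat\theta-1}{n-1}.
\]
The random order makes the expected prediction errors depend only on the average diagonal and off-diagonal entries of the Gram matrix. Hence no input costs much more than $d f(\hat\theta)$. When $n$ is very large, only a random subset of the clients takes part.

\section{Simultaneous Analysis}\label{sec:sp}

In this section $n$ and $\eps$ are fixed and $d\to\infty$. We prove a stronger lower bound, nearly match it, and then settle the range $\eps\ge\frac12$.

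\subsection{Lower bound on simultaneous communication}

A simultaneous message must serve every value of $\theta$. Integrating the constraints imposed by all these values gives
\[
L_n(\eps)=\max_{\theta_b\le\theta_0\le1}\left\{f(\theta_0)+\frac n{n-1}\int_{\theta_0}^1\frac{1-\theta}{2\theta^2q(\theta)}\,d\theta\right\}.
\]

\begin{theorem}\label{thm:simlow}
For $\eps<\frac12$, $\ \liminf_{d\to\infty}\Csim(n,d,\eps)/d\ge L_n(\eps)>R_n(\eps)$.
\end{theorem}

\subsection{New Protocol: Layered Spherical Compression}

Each client now draws many noisy first hits and sends only a hash of each. Later hits get shorter hashes, and can be decoded only if the server already predicts that client's vector well. We choose the hash lengths for the matrices $K_\theta$, and prove that this choice works for every Gram matrix.

Let $s_{\max}=(1/\eps-1)/n$. For $s\in[0,s_{\max}]$, put $\theta(s)=(1/\eps-ns)^{-1}$ and
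\[
m(s)=\frac{\vartheta}{1+ns\vartheta}+\frac{1-\vartheta}{1+ns(1-\vartheta)/(n-1)},\qquad\text{where }\vartheta=\max\{\theta(s),1/n\}.
\]
This is the posterior variance of one coordinate of $\cN(0,K_\vartheta)$ when all coordinates are observed in independent Gaussian noise of variance $1/s$. Note that $m\le1$, $m(0)=1$ and $m(s_{\max})=\eps$.

\begin{lemma}[Decoding does not stall]\label{lem:stall}
Let $K\succeq0$ have unit diagonal, and let $s_1,\dots,s_n\in(0,s_{\max}]$. Let $\Sigma$ be the posterior covariance of $\cN(0,K)$ when coordinate $i$ is observed in independent Gaussian noise of variance $1/s_i$. Then either $\Sigma\preceq n\eps I$, or some $i$ has $s_i<s_{\max}$ and $\Sigma_{ii}\le m(s_i)$.
\end{lemma}

{\bf Construction.} Fix $\eta>0$ and an integer $P$. Put $h=s_{\max}/P$ and $\sigma^2=1/h$. Client $i$ draws first hits $y_{i,0},\dots,y_{i,P-1}$ of $x_i$ from independent processes.

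{\bf Encoding scheme.} Every point of a process in layer $\ell$ carries an independent uniform public label. The number of possible labels is the smallest power of two that is at least
\[
d^2\big(1+h(m(\ell h)+2\eta)\big)^{d/2}.
\]
Each client sends the labels of its hits, together with a short sketch from which the server estimates the Gram matrix.

{\bf Decoding.} If $\ell_i$ hits of client $i$ have been decoded, put $s_i=\ell_ih$. By Lemma~\ref{lem:stall}, either the average is already known well enough, or some client's next label is long enough to identify its hit. The resulting cost per coordinate is
\[
U_n(\eps)=\frac n2\int_0^{s_{\max}}m(s)\,ds=f(\theta_b)+\int_{\theta_b}^1\Big(\eps+\frac{1-\theta}{q(\theta)}\Big)\frac{d\theta}{2\theta^2}.
\]
The second expression follows from $m(s)=2\,\partial_Sr(\vartheta,ns)$.

\begin{theorem}\label{thm:layer}
For $\eps<\frac12$, $\ \limsup_{d\to\infty}\Csim(n,d,\eps)/d\le U_n(\eps)\le L_n(\eps)+1-\ln2$.
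\end{theorem}

\subsection{Low accuracy}

\begin{theorem}\label{thm:half}
For $\eps\ge\frac12$, both $C(n,d,\eps)/d$ and $\Csim(n,d,\eps)/d$ tend to $R_n(\eps)=\frac12\ln\frac1\eps$.
\end{theorem}

\begin{remark}
Like Spherical Compression, our protocols take time exponential in $d$. They identify the limits against which fast schemes can be measured.
\end{remark}

\section{Numerical Comparison}

As a baseline, let every client send one first hit with $\mu=0$, and let the server rescale the average of the hits. This is the ideal form of independent compression, and it costs $\frac n2\ln(1+\frac{1/\eps-1}n)$ per coordinate. As $n\to\infty$ with $\eps<\frac12$, the baseline tends to $\frac12(\frac1\eps-1)$, while
\[
R_\infty=\frac1{2\eps}-\frac1{\sqrt\eps}+\frac14\ln\frac1\eps+O(1),\qquad
L_\infty=\frac12\Big(\frac1\eps-2+\ln4\eps\Big),\qquad
U_\infty=\frac12\Big(\frac1\eps-\eps+\ln\eps\Big).
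\]
All four agree to leading order as $\eps\to0$. The best simultaneous protocol saves $\frac12\ln\frac1\eps+O(1)$ per coordinate over the baseline, and interaction saves a further $(1+o(1))/\sqrt\eps$. Table~\ref{tab} evaluates the exact formulas.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
$\eps$ & Interactive & Simultaneous & Baseline\\
\midrule
$1/2$ & $0.50$ & $0.50$ & $0.72$\\
$1/4$ & $1.31$ & $1.44$ to $1.71$ & $2.16$\\
$1/10$ & $4.26$ & $5.11$ to $5.48$ & $6.49$\\
$1/100$ & $60.11$ & $68.37$ to $68.81$ & $71.41$\\
\bottomrule
\end{tabular}
\caption{Total cost in bits per coordinate, as $d\to\infty$ and then $n\to\infty$.}\label{tab}
\end{table}

\begin{thebibliography}{99}\small
\bibitem{AF} A.~Abdi and F.~Fekri. Reducing communication overhead via CEO in distributed training. SPAWC, 2019.
\bibitem{ASCR} A.~Albasyoni, M.~Safaryan, L.~Condat and P.~Richt\'arik. Optimal gradient compression for distributed and federated learning. arXiv:2010.03246, 2020.
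\bibitem{QUIC} R.~Ben Basat et al. Accelerating federated learning with quick distributed mean estimation. ICML, 2024.
\bibitem{BR} M.~Braverman and A.~Rao. Information equals amortized communication. FOCS, 2011.
\bibitem{CB} J.~Chen and T.~Berger. Successive Wyner--Ziv coding scheme and its application to the quadratic Gaussian CEO problem. IEEE Trans. Inf. Theory, 2008.
\bibitem{Davies} P.~Davies et al. New bounds for distributed mean estimation and variance reduction. ICLR, 2021.
\bibitem{GSV} D.~Guo, S.~Shamai and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inf. Theory, 2005.
\bibitem{HJMR} P.~Harsha, R.~Jain, D.~McAllester and J.~Radhakrishnan. The communication complexity of correlation. IEEE Trans. Inf. Theory, 2010.
\bibitem{HB} C.~Heegard and T.~Berger. Rate distortion when side information may be absent. IEEE Trans. Inf. Theory, 1985.
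\bibitem{Jhun} D.~Jhunjhunwala et al. Leveraging spatial and temporal correlations in sparsified mean estimation. NeurIPS, 2021.
\bibitem{LA} C.~T. Li and V.~Anantharam. A unified framework for one-shot achievability via the Poisson matching lemma. IEEE Trans. Inf. Theory, 2021.
\bibitem{LEG} C.~T. Li and A.~El Gamal. Strong functional representation lemma and applications to coding theorems. IEEE Trans. Inf. Theory, 2018.
\bibitem{LW} K.~Liang and Y.~Wu. Improved communication efficiency for distributed mean estimation with side information. ISIT, 2021.
\bibitem{MST} P.~Mayekar, A.~T. Suresh and H.~Tyagi. Wyner--Ziv estimators: efficient distributed mean estimation with side-information. AISTATS, 2021.
\bibitem{Oohama} Y.~Oohama. Rate-distortion theory for Gaussian multiterminal source coding systems with several side informations at the decoder. IEEE Trans. Inf. Theory, 2005.
\bibitem{PRT} V.~Prabhakaran, K.~Ramchandran and D.~Tse. On the role of interaction between sensors in the CEO problem. Allerton, 2004.
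\bibitem{SSR} M.~Safaryan, E.~Shulgin and P.~Richt\'arik. Uncertainty principle for communication compression in distributed and federated learning and the search for an optimal compressor. arXiv:2002.08958, 2020.
\bibitem{SSRY} A.~T. Suresh, Z.~Sun, J.~Ro and F.~Yu. Correlated quantization for distributed mean estimation and optimization. ICML, 2022.
\bibitem{SYKM} A.~T. Suresh, F.~Yu, S.~Kumar and H.~B. McMahan. Distributed mean estimation with limited communication. ICML, 2017.
\bibitem{PermK} R.~Szlendak, A.~Tyurin and P.~Richt\'arik. Permutation compressors for provably faster distributed nonconvex optimization. ICLR, 2022.
\bibitem{VM} H.~Vardhan and A.~Mazumdar. Collaborative compressors in distributed mean estimation with limited communication budget. arXiv:2601.18950, 2026.
\bibitem{DRIVE} S.~Vargaftik et al. DRIVE: one-bit distributed mean estimation. NeurIPS, 2021.
\bibitem{EDEN} S.~Vargaftik et al. EDEN: communication-efficient and robust distributed mean estimation for federated learning. ICML, 2022.
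\bibitem{WTV} A.~Wagner, S.~Tavildar and P.~Viswanath. Rate region of the quadratic Gaussian two-encoder source-coding problem. IEEE Trans. Inf. Theory, 2008.
\bibitem{WCW} J.~Wang, J.~Chen and X.~Wu. On the sum rate of Gaussian multiterminal source coding: new proofs and results. IEEE Trans. Inf. Theory, 2010.
\bibitem{ZDJW} Y.~Zhang, J.~Duchi, M.~Jordan and M.~Wainwright. Information-theoretic lower bounds for distributed statistical estimation with communication constraints. NeurIPS, 2013.
\end{thebibliography}

\appendix
\part*{Appendix}

\section{Proofs for Section \ref{sec:classes}}

\subsection{The rate function: Proof of Lemma \ref{lem:R}}

Differentiation gives
\[
f'(\theta)=\frac1{2\theta}+\frac{\theta^{-2}-\eps^{-1}}{2q(\theta)}=-\frac{p(\theta)}{2(n-1)\eps\theta^2q(\theta)},\qquad p(\theta)=n\theta^2-(1+n\eps)\theta-(n-2)\eps.
\]
The polynomial $p$ has exactly one positive root, and
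\[
p(\eps)=p(1/n)=-(n-1)\eps,\qquad p(2\eps)=n\eps(2\eps-1),\qquad p(1)=(n-1)(1-2\eps).
\]
This proves the claims about $\theta^*$. It also shows that $\theta^*\ge2\eps$ when $\eps\le\frac12$. Monotonicity in $n$ holds because $t\ln(1+a/t)$ is nondecreasing in $t$ for $a\ge0$.

Let $\eps\le\frac12$. Since $S(\frac34)\ge\frac1{3\eps}$,
\[
f(\tfrac34)\ge\frac{n-1}2\ln\Big(1+\frac1{12(n-1)\eps}\Big)\ge\frac n{48}\ln\Big(1+\frac1{n\eps}\Big).
\]
Next, $S(\theta^*)\ge\frac1{2\eps}$. Replacing $\eps$ by $(1+\kappa)\eps$ lowers $S(\theta^*)$ by $\frac\kappa{(1+\kappa)\eps}$, so at least a fraction $\frac{1-\kappa}{1+\kappa}$ of it remains. The function $r(\theta^*,\cdot)$ is concave and increasing, and it vanishes at $0$. The second inequality in \eqref{eq:reg} follows. \qed

\subsection{Announcing a first hit: Proof of Lemma \ref{lem:hit}}

Let $\lambda=d\ln(\|y-\mu\|/\sigma)$ and $k=\lceil\max\{\lambda,0\}\rceil$. The ball of radius $\sigma e^{k/d}$ around $\mu$ contains $y$. Let $J$ be the rank of $y$, in order of arrival, among the points of that ball. The pair $(k,J)$ determines $y$.

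Since $\E\|y-\mu\|^2\le\E\|x-\mu\|^2+\sigma^2$, Jensen's inequality gives $\E\lambda\le A$. Comparing volumes gives $\Pr(\lambda<-t)\le e^{-t}$. Hence $\E k\le A+2$.

Given $(x,\mu,y,T)$, the earlier points form a Poisson process of the original intensity outside the ball of radius $\sigma$ around $x$. The conditional mean of $J$ is therefore at most $1+e^kT$. Averaging over $T$ and using Jensen's inequality gives $\E\ln J\le\E k+\ln2$.

Send $k+1$ and $J$ in the Elias delta code, which spends at most $\ln j+2\ln(1+\ln j)+O(1)$ nats on the integer $j$. A last use of Jensen's inequality proves the bound. \qed

\subsection{The length of the average: Proof of Lemma \ref{lem:norm}}

Let $G$ be a public $k\times d$ matrix with independent $\cN(0,1/k)$ entries. Client $i$ announces the first hit of $Gx_i$ in $\R^k$, with $\mu=0$ and $\sigma^2=n\eps$. By Lemma~\ref{lem:hit}, this costs $O(1+k\ln(1+\frac1{n\eps}))$.

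The average of the hits is $G\bar x+\bar\xi$, and $\|G\bar x+\bar\xi\|^2-\frac{k}{k+2}\eps$ has mean $\theta$. The terms $\|G\bar x\|^2$ and $2\langle G\bar x,\bar\xi\rangle$ have variances at most $2\theta^2/k$ and $4\theta\eps/k$. Also,
\[
{\rm Var}\|\bar\xi\|^2=\frac{n{\rm Var}\|\xi_1\|^2+2n(n-1)\E\langle\xi_1,\xi_2\rangle^2}{n^4}\le\frac{4n\sigma^4/k^2+2n^2\sigma^4/k}{n^4}\le\frac{6\eps^2}k.
\]
By Chebyshev's inequality, the required accuracy holds with probability at least $\frac34$. Take the median of $O(\ln\frac1\delta)$ independent repetitions. \qed

\section{Proofs for Section \ref{sec:ip}}

In this section $\eta=d^{-1/4}$, and all implied constants are absolute.

\subsection{Lower bound: Proof of Theorem \ref{thm:main}, first half}\label{app:low}

{\bf Gaussian inputs.} For $\theta\in[1/n,1)$, the {\em $\theta$-model} is $X_i=W+Z_i$, where $W\sim\cN(0,\rho I_d)$ and the $Z_i\sim\cN(0,\nu I_d)$ are independent. Each $X_i$ is standard Gaussian, and each coordinate of $\bar X$ has variance $\rho+\nu/n=\theta$.

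Take a protocol with error $\eps$. Project each $X_i$ onto the ball of radius $(1+\eta)\sqrt d$, and run the protocol rescaled to that ball. By Gaussian concentration, the mean squared displacement in the projection is at most
\[
\int_0^\infty2t\,e^{-(\eta\sqrt d+t)^2/2}dt\le2e^{-\sqrt d/2}.
\]
So in every $\theta$-model the output satisfies $\E\|\hat X-\bar X\|^2\le d\tilde\eps$, where
\[
\tilde\eps=\Big((1+\eta)\sqrt\eps+\sqrt{2/d}\;e^{-\sqrt d/4}\Big)^2.
\]
If $\eps\ge e^{-d^{1/4}}$, then $\tilde\eps=(1+O(\eta))\eps$. The new protocol does not depend on $\theta$. It is simultaneous if the original one is.

\begin{lemma}\label{lem:ceo}
Let $\theta\in[\theta_b,1)$, and suppose that a protocol has $\E\|\hat X-\bar X\|^2\le d\eps$ in the $\theta$-model. With $\cM=(\Pi,\Omega)$ and $q=q(\theta)$,
\begin{equation}\label{eq:ceo}
I(W;\cM)\ge\frac d2\ln\frac\theta{\eps q},\qquad\sum_i\E\big\|X_i-\E[X_i\mid W,\cM]\big\|^2\le\frac{nd\nu}q.
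\end{equation}
\end{lemma}

\begin{proof}
We use the Gaussian rate--distortion bound: estimating $\cN(0,aI_k)$ with mean squared error $kb$ requires mutual information at least $\frac k2\ln\frac ab$.

Suppose $\rho>0$. Gaussian regression gives $W=\frac\rho\theta(\bar X+N)$, where $N$ is centered and independent of $(X,\Omega)$. Its variance per coordinate is $\tau=\theta^2/\rho-\theta$, and $1/\tau=n/\nu-1/\theta$. The estimate $\frac\rho\theta\hat X$ of $W$ has error per coordinate at most
\[
\frac{\rho^2}{\theta^2}(\eps+\tau)=\rho\Big(1-\frac{\rho(\theta-\eps)}{\theta^2}\Big)=\frac{\rho\eps q}\theta.
\]
This gives the first inequality.

The estimates $\hat X$ and $\frac\theta\rho W$ of $\bar X$ have uncorrelated errors. A convex combination of them has error per coordinate at most
\[
\Big(\frac1\eps+\frac1\tau\Big)^{-1}=\Big(S(\theta)+\frac n\nu\Big)^{-1}=\frac\nu{nq}.
\]
If $\rho=0$, then $q=\theta/\eps$. The first inequality is then trivial, and $\hat X$ itself has error at most $\nu/(nq)$.

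For fixed $\Omega$, the inputs that produce a given board form a product set. Hence the $X_i$ are independent given $(W,\cM)$, and the sum in \eqref{eq:ceo} equals $n^2\,\E\|\bar X-\E[\bar X\mid W,\cM]\|^2$. This is at most $n^2d\nu/(nq)$.
\end{proof}

Given $\Omega$, the possible boards form a prefix-free set, so the cost is at least $H(\Pi\mid\Omega)\ge I(X;\cM)$. Also, $W$ and $\cM$ are independent given $X$. Under the assumptions of the lemma, the rate--distortion bound applied conditionally on $W$ gives
\[
I(X;\cM)=I(W;\cM)+I(X;\cM\mid W)\ge\frac d2\ln\frac\theta{\eps q}+\frac{nd}2\ln q=d f(\theta).
\]
Apply this with $\tilde\eps$ in place of $\eps$, and take the supremum over $\theta$. Since $\theta^*>\theta_b$, we obtain
\begin{equation}\label{eq:low}
C(n,d,\eps)\ge dR_n(\tilde\eps)\qquad\text{whenever }\tilde\eps<1.
\end{equation}
In the range of the theorem, \eqref{eq:reg} shows that this is at least $(1-O(\eta))dR_n(\eps)$. \qed

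\subsection{Chained Spherical Compression: Proof of Theorem \ref{thm:main}, second half}

Write $R=R_n(\eps)$. Assume first that $n\le2/(\eta^2\eps)$. By \eqref{eq:reg}, $\min\{n,1/\eps\}=O(R)$, and so $n=O(\sqrt d\,R)$.

Use Lemma~\ref{lem:norm} with $k=\lceil\sqrt d\rceil$ and $\delta=\eta\eps$. Since $\ln\frac1\delta=O(d^{1/4})$, its cost is $O(d^{3/4}R)$ by \eqref{eq:reg}. Call the estimate {\em good} if it meets the guarantee $|\tilde\theta-\theta|=O(\eta(\theta+\eps))$.

{\bf Upper bound on the error.} If $\theta\le\hat\theta$, then \eqref{eq:err} is at most $\eps$. If $\theta>\hat\theta$, then $\theta>\eps$ and $\hat\theta\ge\tilde\theta$. A good estimate then gives $\theta-\hat\theta=O(\eta\hat\theta)$, so \eqref{eq:err} is at most $(1+O(\eta))\eps$. Bad estimates contribute at most $4\eta\eps$.

{\bf Upper bound on the cost.} Condition on $\hat\theta$, which we may assume exceeds $\eps$. Let $\bar\rho$ be the average of $\langle x_i,x_j\rangle$ over $i\ne j$. Then $\bar\rho\ge\frac{n\theta-1}{n-1}$. Average over the random order and the noises, and put $c_1=0$. The mean squared distance from the $i$th speaker's vector to $\mu_i$ is at most
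\[
v_i(\bar\rho)=1-2(i-1)c_i\bar\rho+(i-1)c_i^2\big(1+\sigma^2+(i-2)\bar\rho\big).
\]
Since $0\le(i-1)c_i\le1$, the affine function $v_i$ has slope in $[-2,0]$. It is constant if $\hat\theta=1/n$. Therefore
\[
v_i(\bar\rho)\le v_i(\hat\rho)+\kappa,\qquad\kappa=\begin{cases}0&\text{if }\hat\theta=1/n,\\4\max\{\hat\theta-\theta,0\}&\text{otherwise.}\end{cases}
\]
In the second case $\hat\theta>\theta_b$, so $\hat\theta\le\tilde\theta$. Thus $\kappa=O(\eta)$ for a good estimate, and $\kappa\le4$ always.

Consider a scalar Gaussian model with covariance $K_{\hat\theta}$, observed in independent noise of variance $\sigma^2$. By the choice of $c_i$, the number $v_i(\hat\rho)$ is the least error in predicting coordinate $i$ from the first $i-1$ observations. Adding $\kappa I$ to the covariance raises this error by at least $\kappa$, since it adds independent noise to both the target and the observations. The chain rule for Gaussian determinants now gives
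\[
\sum_i\frac12\ln\Big(1+\frac{v_i(\bar\rho)}{\sigma^2}\Big)\le\frac12\ln\det\Big(I+\frac{K_{\hat\theta}+\kappa I}{\sigma^2}\Big)=r\big(\theta',(1+\kappa)S(\hat\theta)\big),\qquad\theta'=\frac{\hat\theta+\kappa/n}{1+\kappa}.
\]
Here $(1+\kappa)S(\hat\theta)\le\frac{1+\kappa}\eps-\frac1{\theta'}$, so the right side is at most $R_n(\frac\eps{1+\kappa})$. At most four applications of \eqref{eq:reg}, each with a parameter at most $\frac12$, bound this by $(1+O(\kappa))R$.

Let $A_i$ be the main term in Lemma~\ref{lem:hit} for speaker $i$. We have shown that $\sum_iA_i\le(1+O(\kappa))dR$. The remaining terms sum to
\[
O\Big(\sum_i\ln(2+A_i)\Big)=O\big(n+\sqrt{ndR}\big)=O(d^{3/4}R).
\]
Since $\E\kappa=O(\eta)$, the total cost is at most $(1+O(\eta))dR$.

{\bf Many clients.} If $n>2/(\eta^2\eps)$, run the protocol on a uniformly random public set of $n'=\lceil1/(\eta^2\eps)\rceil$ clients. Their average estimates $\bar x$ with error at most $1/n'\le\eta^2\eps$. By the triangle inequality in $L^2$, the total error is still $(1+O(\eta))\eps$. The cost bound persists because $R_{n'}\le R_n$.

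Finally, run the protocol with target $\eps/(1+c'\eta)$ for a large constant $c'$. This is allowed because we used the lower limit on $\eps$ only through $\ln\frac1\eps=O(d^{1/4})$. The error becomes at most $\eps$, and by \eqref{eq:reg} the cost bound grows by a factor $1+O(\eta)$. \qed

\section{Proofs for Section \ref{sec:sp}}

We use without further mention that $R_n$, $L_n$ and $U_n$ are continuous in $\eps$.

\subsection{Lower bound on simultaneous communication: Proof of Theorem \ref{thm:simlow}}

By Appendix~\ref{app:low}, it suffices to treat a simultaneous protocol with $\E\|\hat X-\bar X\|^2\le d\eps$ in every $\theta$-model, and to show that its cost is at least $dL_n(\eps)$.

The law of $(X_i,M_i,\Omega)$ does not depend on $\theta$. For $\gamma\ge0$, let $V_\gamma=\sqrt\gamma X_i+N$, where $N$ is an independent standard Gaussian vector. Put
\[
J_i(\gamma)=I(V_\gamma;M_i,\Omega),\qquad E_i(\gamma)=\E\big\|X_i-\E[X_i\mid V_\gamma,M_i,\Omega]\big\|^2.
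\]
The I-MMSE identity \cite{GSV} states that, for an input with finite second moment, the mutual information through this channel is half the integral over $[0,\gamma]$ of the minimum mean squared error. Apply it to both terms of $J_i(\gamma)=I(X_i;V_\gamma)-I(X_i;V_\gamma\mid M_i,\Omega)$. This gives
\[
J_i(\gamma)=\frac12\int_0^\gamma\Big(\frac d{1+u}-E_i(u)\Big)du.
\]
Moreover, $\sum_iJ_i(\gamma)\le\sum_iH(M_i\mid\Omega)$, which is at most the cost.

In the $\theta$-model, take $\gamma=\rho/\nu$. Then $(X_i,W)$ has the law of $(X_i,\sqrt{\rho\nu}\,V_\gamma)$. Given $(W,\Omega)$, the pairs $(X_i,M_i)$ are independent. It follows that $\E[X_i\mid W,\cM]=\E[X_i\mid W,M_i,\Omega]$ and that $I(W;\cM)\le\sum_iJ_i(\gamma)$. For every $\theta\in[\theta_b,1)$, Lemma~\ref{lem:ceo} therefore gives
\[
\sum_iJ_i(\gamma)\ge\frac d2\ln\frac\theta{\eps q(\theta)},\qquad\sum_iE_i(\gamma)\le\frac{nd\nu}{q(\theta)}.
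\]
Use the first inequality at $\theta_0$ and the second at all larger $\theta$. We have $\frac1{1+\gamma}=\nu$, $1-\frac1q=\frac{\nu S}{nq}$ and $\frac{d\gamma}{d\theta}=\frac n{(n-1)\nu^2}$. So the cost per coordinate is at least
\[
\frac12\ln\frac{\theta_0}{\eps q(\theta_0)}+\frac n{2(n-1)}\int_{\theta_0}^1\frac{S(\theta)}{q(\theta)}\,d\theta.
\]
Since $(n-1)q'=-S+(1-\theta)/\theta^2$ and $q(1)=1$, this equals the expression maximized in $L_n(\eps)$.

For $\eps<\frac12$, the choice $\theta_0=\theta^*<1$ gives $R_n(\eps)$ plus a positive integral. Hence $L_n(\eps)>R_n(\eps)$. \qed

\subsection{Decoding does not stall: Proof of Lemma \ref{lem:stall}}

Write $\theta_i=\theta(s_i)$. If some $\theta_i<1/n$, then $s_i<s_{\max}$ and $\Sigma_{ii}\le\frac1{1+s_i}=m(s_i)$. So assume that all $\theta_i\ge1/n$. Put
\[
D=\diag(n\theta_i),\qquad\Delta=\diag(1/s_i),\qquad\Gamma=K+\Delta,\qquad\text{so that}\quad\Sigma=\Delta-\Delta\Gamma^{-1}\Delta.
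\]
The last expression is monotone in $K$. If $K\preceq D$, then $\Sigma\preceq(D^{-1}+\Delta^{-1})^{-1}=n\eps I$, and we are done.

Otherwise, there are $t>1$ and $\beta\ne0$ with $K\beta=tD\beta$. Then
\[
(\Gamma\beta)_j=\Lambda_j\beta_j,\qquad\Lambda_j=tn\theta_j+1/s_j.
\]
Scale $\beta$ so that $\beta^\top\Gamma\beta=\sum_j\Lambda_j\beta_j^2=1$. Choose $i$ with $\pi:=\Lambda_i\beta_i^2\ge1/n$. Write $\Lambda=\Lambda_i$ and $g=\Gamma_{ii}=1+1/s_i$, and note that $\Lambda>g$.

The vector $w=e_i-\Lambda\beta_i\beta$ satisfies
\[
w^\top\Gamma\beta=0,\qquad w_i=1-\pi,\qquad w^\top\Gamma w=g-\pi\Lambda.
\]
It is nonzero, because $w=0$ would force $\pi=1$ and $g=\Lambda$. Hence $g-\pi\Lambda>0$. Apply Bessel's inequality, in the inner product defined by $\Gamma$, to the vector $\Gamma^{-1}e_i$ and the orthogonal pair $\beta,w$:
\[
(\Gamma^{-1})_{ii}\ge\frac\pi\Lambda+\frac{(1-\pi)^2}{g-\pi\Lambda}=\frac1g+\frac{\pi(\Lambda-g)^2}{g\Lambda(g-\pi\Lambda)}.
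\]
The right side is nondecreasing in $\pi$ and strictly increasing in $\Lambda\ge g$. Lower $\pi$ to $1/n$ and $\Lambda$ to $n\theta_i+1/s_i\ge g$. This gives
\[
(\Gamma^{-1})_{ii}>\frac1n\left(\frac1{n\theta_i+1/s_i}+\frac{n-1}{\frac{n(1-\theta_i)}{n-1}+1/s_i}\right)=\big((K_{\theta_i}+I/s_i)^{-1}\big)_{ii}.
\]
Since $\Sigma_{ii}=1/s_i-(\Gamma^{-1})_{ii}/s_i^2$, and the same formula applied to $K_{\theta_i}+I/s_i$ gives $m(s_i)$, we conclude that $\Sigma_{ii}<m(s_i)$.

It remains to exclude $s_i=s_{\max}$. Write $K$ as the Gram matrix of unit vectors $u_j$. Then
\[
\Sigma_{ii}=u_i^\top\Big(I+\sum_js_ju_ju_j^\top\Big)^{-1}u_i\ge\frac1{1+ns_{\max}}=\eps=m(s_{\max}).
\]
The strict inequality $\Sigma_{ii}<m(s_i)$ therefore forces $s_i<s_{\max}$. \qed

\subsection{Layered Spherical Compression: Proof of Theorem \ref{thm:layer}}

Here implied constants may depend on $n,\eps,\eta,P$, but not on $d$ or the inputs.

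{\bf The sketch.} Let $K$ be the Gram matrix of the inputs. Each client announces a first hit of $Gx_i$, where $G$ is as in the proof of Lemma~\ref{lem:norm}. Take $k$ large and the radius small. By Chebyshev's inequality, with probability at least $1-\eta$ all inner products $\tilde K_{ij}$ of these hits are within $\eta/n$ of $K_{ij}$. The cost is $O(1)$.

Let $\hat K$ have unit diagonal and off-diagonal entries $\tilde K_{ij}/(1+\eta)$. If the sketch succeeds, then $(1+\eta)\hat K-K$ is diagonally dominant, so
\begin{equation}\label{eq:dom}
0\preceq K\preceq(1+\eta)\hat K.
\end{equation}
The server outputs $0$ if $\hat K\not\succeq0$. From now on, condition on a successful sketch.

{\bf The decoder.} To decode $y_{i,\ell}$ from a prediction $\mu$, the server searches the corresponding process. It looks for a point that has the received label, arrives by time $d$, and lies within squared distance $\sigma^2+m(\ell h)+2\eta$ of $\mu$. Unless there is exactly one such point, it stops and outputs $0$.

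The server first decodes every $y_{i,0}$ with $\mu=0$. Suppose that it has decoded $\ell_j\ge1$ hits of each client $j$. Let $Y_j$ be their average, let $s_j=\ell_jh$, and put $B=\hat K(\hat K+\diag(1/s_j))^{-1}$. Apply Lemma~\ref{lem:stall} to $\hat K$.
\begin{itemize}
\item If $\Sigma\preceq n\eps I$, the server outputs $\frac1n\sum_{i,j}B_{ij}Y_j$.
\item Otherwise it takes the index $i$ from the lemma, and decodes $y_{i,\ell_i}$ with $\mu=\sum_jB_{ij}Y_j$.
\end{itemize}
There are at most $nP$ steps. Their order and coefficients depend only on $\hat K$, and so are independent of the processes.

{\bf Probability of failure.} It suffices to bound the failure probability of each step when its prediction is computed from the true earlier hits. Let $w$ be the $i$th row of $B$, written as a column. Then $y_{i,\ell_i}-\mu$ is the sum of the fixed vector $\sum_j(e_i-w)_jx_j$ and of independent rotation-invariant noise vectors. By \eqref{eq:dom}, the squared lengths of these summands add up to at most
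\[
\sigma^2+(e_i-w)^\top K(e_i-w)+\sum_j\frac{w_j^2}{s_j}\le\sigma^2+(1+\eta)\Sigma_{ii}\le\sigma^2+m(s_i)+\eta.
\]
The same bound holds in layer $0$, since $m(0)=1$. The inner products between distinct summands have mean zero and variance $O(1/d)$. So the true hit lies outside the search ball with probability $O(1/d)$. It arrives after time $d$ with probability $e^{-d}$.

The prediction is independent of the process being searched. The search region therefore contains $d\,(1+h(m(s_i)+2\eta))^{d/2}$ points on average. Labels are independent of points and times, so the probability that another point in the region has the received label is at most $1/d$. Altogether, decoding fails with probability $O(1/d)$.

{\bf Error and cost.} By the same use of \eqref{eq:dom}, the output computed from the true hits has error at most $(1+\eta)\mathbf 1^\top\Sigma\mathbf 1/n^2\le(1+\eta)\eps$. Including all failures, the error is at most $(1+\eta)\eps+4\eta+O(1/d)$. The cost is at most
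\[
\frac{nd}2\sum_{\ell=0}^{P-1}h\big(m(\ell h)+2\eta\big)+O(\ln d).
\]
Run the protocol with a target $\eps'<\eps$ and with $\eta$ small enough that the error is at most $\eps$ for large $d$. Let $d\to\infty$, then $\eta\to0$ and $P\to\infty$, and finally $\eps'\to\eps$. This gives $\limsup\Csim/d\le U_n(\eps)$.

{\bf The gap.} Take $\theta_0=\max\{2\eps,1/n\}$ in the definition of $L_n$. Along the curve $S=S(\theta)$,
\[
f'=\partial_\theta r+\frac{\partial_Sr}{\theta^2},\qquad\partial_Sr=\frac12\Big(\eps+\frac{1-\theta}q\Big),\qquad-\partial_\theta r=\frac S2\Big(\frac1q-\frac\eps\theta\Big)\le\frac{(\theta-\eps)^2}{2\eps\theta^2}.
\]
Hence
\[
U_n=f(\theta_0)-\int_{\theta_b}^{\theta_0}\partial_\theta r\,d\theta+\int_{\theta_0}^1\Big(\eps+\frac{1-\theta}q\Big)\frac{d\theta}{2\theta^2}.
\]
The interval $[\theta_b,\theta_0]$ is either a single point or a subset of $[\eps,2\eps]$. Subtracting $L_n$ gives
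\[
U_n-L_n\le\int_\eps^{2\eps}\frac{(\theta-\eps)^2}{2\eps\theta^2}\,d\theta+\int_{2\eps}^\infty\frac\eps{2\theta^2}\,d\theta=\Big(\frac34-\ln2\Big)+\frac14=1-\ln2.
\]
\qed

\subsection{Low accuracy: Proof of Theorem \ref{thm:half}}

The lower bound follows from \eqref{eq:low} and Lemma~\ref{lem:R}.

For the upper bound, fix $\eps'<\eps$. Pad the vectors with zeros so that $n$ divides $d$, and split the coordinates into $n$ equal blocks. Assign the blocks to the clients by a uniformly random public bijection. Each client announces the first hit of its own block of its own vector, with $\mu=0$ and $\sigma^2=\frac{\eps'}{n(1-\eps')}$. That block has mean squared length at most $1/n$. By Lemma~\ref{lem:hit}, the total cost is at most $\frac d2\ln\frac1{\eps'}+o(d)$.

The concatenation $y$ of the hits satisfies $\E y=\bar x$ and $\E\|y\|^2\le1+n\sigma^2=\frac1{1-\eps'}$. Independently, use Lemma~\ref{lem:norm} with $k=\lceil\sqrt d\rceil$ and $\delta=1/d$, and clip its output to $[0,1]$. At cost $o(d)$, this gives $\hat\theta$ with $\E(\hat\theta-\theta)^2=o(1)$ uniformly over the inputs, where $\theta=\|\bar x\|^2$. The whole protocol is simultaneous. Its output $(1-\eps')\hat\theta y$ has error at most
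\[
\theta-(1-\eps')\theta^2+(1-\eps')\E(\hat\theta-\theta)^2.
\]
For $\eps\ge\frac12$, the quantity
\[
\eps-\theta+(1-\eps')\theta^2=(1-\theta)\big(\eps-(1-\eps)\theta\big)+(\eps-\eps')\theta^2
\]
is positive on all of $[0,1]$. So the error is at most $\eps$ for large $d$. Let $\eps'\to\eps$. \qed

\end{document}
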